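\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\newtheorem*{asmp}{Model Assumptions}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\uPi}{\mathsf{\Pi}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\action}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}

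\title{The exact price of inferring first and deciding later}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inferential model (IM), like a posterior distribution, is built before anyone says which decision it will serve. We determine exactly how good the resulting decisions can be. A single data-dependent ranking of actions can come within $\eps(\theta)$ of the minimax risk of a benchmark experiment, in every bounded decision problem, if and only if the benchmark's sampling distribution can be \emph{estimated} with total variation risk at most $\eps(\theta)$. This is a counterpart of Le Cam's randomization criterion, where rules are tailored to the problem and it is enough to \emph{simulate} the benchmark. The converse uses only monotonicity of the ranking, so it covers Bayesian, fiducial and imprecise-probabilistic inference at once. We also show that a coherent method with a small $\eps$ must be imprecise and essentially valid, and that valid possibility measures are optimal up to logarithmic replication of the data. For a $d$-dimensional Gaussian mean, competing with $n$ observations takes of order $nd/\eps^2$ observations. For an unrestricted density, no finite sample can compete with one observation.
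\end{abstract}

\section{Introduction}
\label{S:intro}

Statistical work is commonly divided into two stages. An analyst first summarizes what the data say about the unknowns. Later, someone with a particular loss function scores the available actions against that summary and takes the best one. Wald's theory has no such division, since it designs a separate rule for each problem. This paper asks how much is lost by dividing the work, and which summaries lose the least.

Inferential models \citep{ml2013}, or IMs, are summaries with a frequentist calibration property called validity. \citet{mpw} proposed scoring actions by the Choquet integral of the loss with respect to a possibilistic IM. They proved that these scores are rarely far below the true losses, that they converge to the true losses in large samples, and that they select the best equivariant action in certain invariant problems. Their motivating idea is broader: reliable inference should lead to good, and possibly optimal, decisions. They list the frequentist risk of the recommended actions as a topic for future work. A similar question about inference-based decisions in general is raised by \citet{manski2019}.

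To make the idea precise, we compare the user of a summary with an oracle. The oracle sees the outcome of a benchmark experiment and applies a minimax rule designed for the problem at hand. A summary has \emph{tolerance} $\eps$ if, in every bounded decision problem, the risk of its recommended action exceeds the oracle's minimax risk by at most $\eps$. The benchmark can be the analyst's own experiment, a smaller sample, or any other experiment on the same parameter space.

Our main result, Theorem~\ref{thm:main}, identifies the attainable tolerances. They are exactly the bounds attainable on the total variation risk of an estimator of the benchmark's sampling distribution. The statement is non-asymptotic, holds pointwise in the parameter, and loses no constant. The classical theorem of \citet{lecam1964} answers the same question for rules tailored to each problem, and there the analyst only has to simulate the benchmark data. So the price of inferring first is the gap between estimating a distribution and drawing one sample from it. The hard half is the converse, which assumes no linearity, convexity or continuity of the scores.

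We then ask what a good summary must look like. A precise probability always has the worst possible tolerance. This is a false confidence theorem for realized risk, in the spirit of the one that \citet[Sec.~3.4]{mpw} describe informally. A coherent imprecise probability with tolerance $\eps$ must be valid at every level between $\eps$ and $1-\eps$, so validity follows from a requirement on decisions alone. Conversely, a valid possibility measure matches any summary up to a constant factor, given logarithmically many replications of the data. For a Gaussian mean, a small modification of the IM in \citet{mpw} has the optimal sample size, up to constants, among all coherent summaries.

Section~\ref{S:background} gives background and Section~\ref{S:main} the general theory. Section~\ref{S:app} treats Gaussian and nonparametric models, and Section~\ref{S:discuss} discusses limitations and open questions. The longer proofs are in the appendix.

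\section{Background}
\label{S:background}

\subsection{Setup and notation}

The analyst observes $X \sim \prob_\theta$ in $\XX$ and the oracle observes $Y \sim \F_\theta$ in $\YY$, for the same unknown $\theta \in \TT$. No prior is given. We write $\E_\theta$ for expectation under $\prob_\theta$, and $\|\K - \F\| = \sup_B |\K(B) - \F(B)|$ for total variation distance.

\begin{asmp}
The spaces $\XX$ and $\YY$ are standard Borel. The parameter space $\TT$ is a separable metric space without isolated points. The maps $\theta \mapsto \prob_\theta$ and $\theta \mapsto \F_\theta$ are continuous in total variation.
\end{asmp}

These assumptions are in force throughout. They hold for the usual parametric models, with discrete or continuous data, and for non-trivial convex classes of densities on $\RR^d$ under the $L_1$ metric. Mixing along a dense sequence in $\TT$ gives probability measures $\mu$ and $\nu$ that dominate $\{\prob_\theta\}$ and $\{\F_\theta\}$, respectively.

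\subsection{Possibilistic inferential models}

A possibilistic IM assigns to each $x$ a contour $\pi_x:\TT \to [0,1]$ with supremum 1. It is \emph{valid} if
\begin{equation}
\label{eq:valid}
\prob_\theta\{\pi_X(\theta) \le \alpha\} \le \alpha, \quad \theta \in \TT, \; \alpha \in [0,1].
\end{equation}
In the likelihood-based IM, $\pi_x(\theta)$ is the p-value of the likelihood ratio test of $\theta$. A non-negative function $v$ on $\TT$ is scored by the Choquet integral
\begin{equation}
\label{eq:choquet}
\uPi_x v = \int_0^1 \sup\{v(\theta): \pi_x(\theta) > s\} \, ds.
\end{equation}
The integrand is at least $v(\theta)$ for $s < \pi_x(\theta)$, so
\begin{equation}
\label{eq:markov}
\pi_x(\theta) \, v(\theta) \le \uPi_x v.
\end{equation}
This is the simplest form of the inequality behind Theorem~1 of \citet{mpw}.

\subsection{Decision theory and comparison of experiments}

A \emph{decision problem} is a finite set $\action$ together with bounded Borel losses $\ell_a:\TT \to [0,\infty)$, $a \in \action$. We fix the unit of loss by requiring
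\begin{equation}
\label{eq:unit}
|\ell_a(\theta) - \ell_b(\theta)| \le 1, \quad a,b \in \action, \; \theta \in \TT.
\end{equation}
Randomization is allowed. From now on an \emph{action} $a$ is a probability vector on $\action$, and $\ell_a$ is the corresponding average of the losses. The oracle's minimax risk is
\[ V(\ell) = \inf_\delta \sup_\theta \int \ell_{\delta(y)}(\theta) \, \F_\theta(dy), \]
where $\delta$ ranges over measurable maps from $\YY$ to actions. Competing with $V$ in every problem includes competing with any given oracle rule at every $\theta$. Indeed, if that rule has risk function $R$, then $\ell_a - R + 1$ defines a decision problem with minimax risk at most 1.

We need two elementary facts. First, \eqref{eq:unit} implies
\begin{equation}
\label{eq:trivial}
\ell_a(\theta) \le V(\ell) + 1 \quad \text{for all $a$ and $\theta$}.
\end{equation}
Second, for any probability $\K$ on $\YY$ and any $\eta > 0$, there is an action $a$ with
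\begin{equation}
\label{eq:simulate}
\ell_a(\theta) \le V(\ell) + \eta + \|\K - \F_\theta\| \quad \text{for all $\theta$}.
\end{equation}
To see this, take $\delta$ within $\eta$ of minimax and put $a = \int \delta \, d\K$. By \eqref{eq:unit}, the function $y \mapsto \ell_{\delta(y)}(\theta)$ ranges over an interval of length at most 1, which gives \eqref{eq:simulate}.

In this notation, the randomization criterion \citep{blackwell1953,lecam1964,torgersen1991} reads as follows. Every decision problem has some rule based on $X$ with risk at most $V(\ell) + \eps(\theta)$ at each $\theta$ if and only if there is a Markov kernel $x \mapsto \K_x$ from $\XX$ to $\YY$ with
\begin{equation}
\label{eq:lecam}
\| \E_\theta \K_X - \F_\theta \| \le \eps(\theta), \quad \theta \in \TT.
\end{equation}
We quote this only for comparison. That \eqref{eq:lecam} can hold when $\F_\theta$ cannot be estimated is the theme of work on sample amplification \citep{axelrod2024}.

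Decisions made through a summary have been studied from several directions. \citet{manski2021} considers minimizing the worst loss over a set estimate. \citet{kiyani2025} and \citet{andrews2025} show that such rules lose nothing when the goal is a high-probability bound on the loss, but their sets are built from the given loss. \citet{grunwald2023} constructs one summary whose risk bounds hold for all losses, and shows that it attains minimax rates in particular problems. \citet{raner2026} develops an optimality theory for the concentration of valid contours, leaving the downstream actions aside. It is also well known that minimax rules need not be optimal for natural post-data preferences \citep{gh2011}, and that agreement can be restored by letting those preferences depend on the problem \citep{hk2007,limpark2026}. We know of no earlier result that determines the best risk attainable when they may not.

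\section{Inference before decision}
\label{S:main}

\subsection{General risk assessments}

A lower bound should not depend on one's preferred theory of inference, so we ask very little of a summary.

\begin{definition}
An \emph{assessment} assigns a real number $\U_x v$ to each $x \in \XX$ and each bounded Borel $v:\TT \to [0,\infty)$, in such a way that
\begin{itemize}
\item[A1.] $v \le w$ implies $\U_x v \le \U_x w$;
\item[A2.] $\U_x v < \U_x(v + c)$ for every constant $c > 0$;
\item[A3.] $(x,c) \mapsto \U_x(\sum_{i=1}^k c_i v_i)$ is Borel on $\XX \times [0,\infty)^k$, for any $v_1,\ldots,v_k$.
\end{itemize}
Let $\eps:\TT \to [0,\infty)$ be continuous. The assessment has \emph{tolerance} $\eps$ if, for every decision problem, there is a measurable choice $\hat a(x) \in \arg\min_a \U_x \ell_a$ such that
\begin{equation}
\label{eq:tolerance}
\E_\theta \, \ell_{\hat a(X)}(\theta) \le V(\ell) + \eps(\theta), \quad \theta \in \TT.
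\end{equation}
\end{definition}

The assessment may depend on both experiments and may retain all the information in $x$. The restriction is that the score of an action depends only on the data and on that action's own loss function. Ties may be broken to suit the problem, which strengthens our lower bounds. Our upper bounds hold however ties are broken. By \eqref{eq:trivial}, every rule satisfies \eqref{eq:tolerance} with $\eps \equiv 1$, so tolerance 1 is no guarantee at all.

\subsection{Examples}

\begin{ex}
Call an assessment \emph{coherent} if $\U_x v$ is the supremum of $\int v \, d\Q$ over a non-empty, data-dependent set of probabilities $\Q$, possibly only finitely additive \citep{walley1991}. Then
\begin{equation}
\label{eq:affine}
\U_x(c + \lambda v) = c + \lambda \, \U_x v, \quad c, \lambda \ge 0.
\end{equation}
This class contains the Choquet integral \eqref{eq:choquet}, upper expectations under belief functions and sets of posteriors, and the worst loss over a non-empty confidence set. The assessment is \emph{precise} if the set has a single member, as with Bayesian, fiducial and confidence distributions.
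\end{ex}

\begin{ex}
Conditions A1 and A2 also hold for lower expectations, Hurwicz mixtures of lower and upper expectations, and posterior quantiles of the loss. They hold for the variational criteria of \citet{mmr2006}, and for the risk bound of \citet{grunwald2023} whenever the e-posterior is bounded and not identically zero.
\end{ex}

\subsection{The attainable tolerances}

\begin{theorem}
\label{thm:main}
For a continuous $\eps:\TT \to [0,\infty)$, the following are equivalent.
\begin{itemize}
\item[(i)] Some assessment has tolerance $\eps$.
\item[(ii)] There is a Markov kernel $x \mapsto \K_x$ from $\XX$ to $\YY$ such that
\begin{equation}
\label{eq:estimate}
\E_\theta \| \K_X - \F_\theta \| \le \eps(\theta), \quad \theta \in \TT.
\end{equation}
\end{itemize}
Given such a kernel, tolerance $\eps$ is attained by
\begin{equation}
\label{eq:optimal}
\U_x v = \sup_{\theta \in \TT} \bigl\{ v(\theta) - \|\K_x - \F_\theta\| \bigr\}.
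\end{equation}
In particular, the infimum of the constant tolerances of all assessments is
\[ \eps^\star = \inf_\K \sup_\theta \E_\theta \|\K_X - \F_\theta\|. \]
\end{theorem}

\begin{proof}
Assume (ii). The functional \eqref{eq:optimal} clearly satisfies A1 and A2. Appendix~\ref{AA:meas} checks A3 and the existence of a measurable minimizer. By \eqref{eq:simulate} with $\K = \K_x$, we have $\U_x \ell_{\hat a(x)} \le V(\ell)$. Written out, this says
\[ \ell_{\hat a(x)}(\theta) \le V(\ell) + \|\K_x - \F_\theta\| \quad \text{for all $x$ and $\theta$}. \]
Taking expectations gives (i). The converse is proved in Appendices~\ref{AA:lemma} and \ref{AA:converse}.
\end{proof}

Conditions \eqref{eq:lecam} and \eqref{eq:estimate} differ only in the order of the norm and the expectation, but the effect is large. Suppose the oracle has the analyst's own experiment, so that $\F_\theta = \prob_\theta$. Then \eqref{eq:lecam} holds with $\eps = 0$, while $\eps^\star$ is the minimax risk for estimating $\prob_\theta$ from one draw. Whatever theory of inference supplies the assessment, its worst-case shortfall from minimaxity is at least this amount.

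The proof of the converse uses only continuous losses with values in $[0,2]$. Restricting to continuous losses therefore changes nothing. Restricting to losses in $[0,1]$ changes the answer by at most a factor of 2, as one sees by applying the proof to $v \mapsto \U_x(v/2)$.

Here is the idea of that proof. The decision-maker must announce a distribution $\K$ on $\YY$. Near each $\theta$ we place many parameter points, each of which tests $\K$ against $\F_\theta$ with its own random test function. The oracle passes all the tests on average by announcing a point mass at $Y$. So does anyone who can simulate $Y$, and a second ingredient is needed. We mark one point near $\theta$ at random, and offer a small discount everywhere in exchange for a loss of about $\|\K - \F_\theta\|$ at the marked point. Many unmarked points already carry a loss that large, so a monotone assessment nearly always takes the discount. Its risk at the marked point is then the estimation risk in \eqref{eq:estimate}.

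The optimal assessment \eqref{eq:optimal} is a variational criterion in the sense of \citet{mmr2006}. It is maxitive, like a possibility measure, but generally not coherent. It also limits the systematic losses that concern \citet[Sec.~3.4]{mpw}, since its definition gives
\[ \E_\theta \sup_a \{ \ell_a(\theta) - \U_X \ell_a \} \le \eps(\theta). \]

\subsection{Why validity?}

Validity is usually imposed as a principle. For coherent assessments it can be derived from \eqref{eq:tolerance}. Define the contour of such an assessment by $\pi_x(\theta) = \U_x 1_{\{\theta\}}$. For \eqref{eq:choquet}, this recovers the original contour.

\begin{theorem}
\label{thm:necessary}
If a coherent assessment has tolerance $\eps$, then
\begin{equation}
\label{eq:necessary}
\prob_\theta\{\pi_X(\theta) \le \alpha\} \le \eps(\theta) \max\Bigl\{1, \frac{\alpha}{1-\alpha}\Bigr\}, \quad \theta \in \TT, \; \alpha \in [0,1).
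\end{equation}
In particular, the validity inequality \eqref{eq:valid} holds whenever $\eps(\theta) \le \alpha \le 1 - \eps(\theta)$.
\end{theorem}

\begin{proof}
Fix $\theta$ and $\beta \in [\frac12,1)$. The losses $\ell_0 \equiv 1$ and $\ell_1 = \beta^{-1} 1_{\{\theta\}}$ satisfy \eqref{eq:unit}, and $V(\ell) \le 1$. By \eqref{eq:affine}, the action with weight $\lambda$ on $\ell_1$ has score $1 - \lambda + \lambda \pi_x(\theta)/\beta$. So $\lambda = 1$ is the only minimizer when $\pi_x(\theta) < \beta$. The loss at $\theta$ is $1 + \lambda(1-\beta)/\beta$, and \eqref{eq:tolerance} gives
\[ \frac{1-\beta}{\beta} \, \prob_\theta\{\pi_X(\theta) < \beta\} \le \eps(\theta). \]
Now let $\beta$ decrease to $\max(\alpha, \frac12)$.
\end{proof}

\begin{corollary}
\label{cor:precise}
Suppose a coherent assessment has tolerance $\eps$. If it is precise, then $\eps(\theta) \ge 1$ for all $\theta$. If $\pi_X(\theta)$ is uniform on $[0,1]$ under $\prob_\theta$, then $\eps(\theta) \ge \frac12$.
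\end{corollary}

\begin{proof}
The second claim is \eqref{eq:necessary} with $\alpha = \frac12$. For the first, take distinct points $\theta_i \to \theta$. The events $\{\pi_X(\theta_i) > \frac12\}$ are disjoint, so their $\prob_\theta$-probabilities tend to 0. By continuity, so do their $\prob_{\theta_i}$-probabilities. Then \eqref{eq:necessary} gives $\eps(\theta) = \lim_i \eps(\theta_i) \ge 1$.
\end{proof}

The first claim rests on the same mechanism as the false confidence theorem of \citet{bmf2019}. The second applies, at every sample size, to the likelihood-based IM whenever the likelihood ratio has a continuous distribution. This is consistent with the large-sample theorem of \citet{mpw}, which concerns a fixed family of losses. For a small tolerance over all problems, the contour must usually be near 1 at the true parameter.

\subsection{Why possibility?}

Giving the contour a plateau is enough. For a possibilistic IM, let $\rho_x$ be the infimum, over probabilities $\K$ on $\YY$, of the Choquet integral of $\theta \mapsto \|\K - \F_\theta\|$. By \eqref{eq:markov} and \eqref{eq:simulate}, the recommended action satisfies
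\begin{equation}
\label{eq:radius}
\pi_x(\theta) \, \ell_{\hat a(x)}(\theta) \le \uPi_x \ell_{\hat a(x)} \le V(\ell) + \rho_x.
\end{equation}
So the loss exceeds $V(\ell)$ by at most $\rho_x$ when $\pi_x(\theta) = 1$, and by at most 1 otherwise.

\begin{theorem}
\label{thm:sufficient}
Suppose some assessment has constant tolerance $\eps \in (0,1)$. Then there is a valid possibilistic IM, based on the same data, with tolerance $3\sqrt{\eps}$. There is also one, based on $k = \lceil 8 \log(1/\eps) \rceil$ independent copies of $X$, with tolerance $10\eps$.
\end{theorem}

\begin{proof}
Suppose $C(x) \subseteq \TT$ is open and $\prob_\theta\{\theta \notin C(X)\} \le \alpha < 1$ for all $\theta$. Suppose also that $\{\F_\theta: \theta \in C(x)\}$ always lies in a total variation ball of radius $t$. Let $\pi_x$ equal 1 on $C(x)$ and $\alpha$ elsewhere, with $\pi_x \equiv 1$ if $C(x)$ is empty. This contour is valid, and $\rho_x \le t + \alpha$ when $C(x)$ is non-empty. By \eqref{eq:radius} and \eqref{eq:trivial}, it has tolerance $t + 2\alpha$.

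Take $\K$ from Theorem~\ref{thm:main}. For the first claim, let $C(x) = \{\theta: \|\K_x - \F_\theta\| < t\}$ with $t = \sqrt{2\eps}$. Markov's inequality allows $\alpha = \eps/t$, and then $t + 2\alpha = 2\sqrt{2\eps} < 3\sqrt\eps$.

For the second, use the familiar majority vote. Let $C$ be the set of $\theta$ such that $\|\K_{x_i} - \F_\theta\| < 4\eps$ for more than half of $i = 1,\ldots,k$. At the true $\theta$, each of these inequalities fails with probability at most $\frac14$. By Hoeffding's inequality, $C$ misses $\theta$ with probability at most $e^{-k/8} \le \eps$. Any two points of $C$ share an index $i$, so we may take $t = 8\eps$ and $\alpha = \eps$.
\end{proof}

The two-level criterion in this proof is the one that \citet{wang2026} derive for prediction sets. A valid contour without a plateau still has a weaker guarantee. If the losses lie in $[0,1]$ and $V(\ell) + \rho_x \le t \le 1$ for all $x$, then \eqref{eq:valid} and \eqref{eq:radius} bound the risk by $\int_0^1 \min(1, t/s) \, ds = t \log(e/t)$.

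\section{Applications}
\label{S:app}

\subsection{Gaussian mean}

Let the analyst have $N$ and the oracle $n$ observations from $\nm_d(\theta, I)$, with $\theta \in \RR^d$. By sufficiency, we take $\prob_\theta = \nm_d(\theta, I/N)$ and $\F_\theta = \nm_d(\theta, I/n)$. Write $\kappa = \sqrt{n/N}$, let $\Phi$ be the standard normal distribution function, and let $\chi_d$ be the length of a standard Gaussian vector. The likelihood-based contour is $\pi_x(\theta) = \prob\{\chi_d \ge \sqrt{N} |x - \theta|\}$.

\begin{theorem}
\label{thm:gauss}
In the Gaussian model, the following hold.
\begin{itemize}
\item[(a)] $\E \Phi(\kappa \chi_d) - \frac12 \le \eps^\star \le 2 \E \Phi(\kappa \chi_d/2) - 1$. Hence, as $\eps \to 0$, uniformly in $d$ and $n$, the least $N$ at which some assessment has tolerance $\eps$ is
\[ \{1 + o(1)\} \, \frac{n (\E \chi_d)^2}{2\pi \eps^2}. \]
\item[(b)] For $\alpha \in (0,1)$, the IM with contour $\min(1, \pi_x/\alpha)$ is valid and has tolerance
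\[ \alpha + \frac{\kappa}{\sqrt{2\pi}} \Bigl\{ \sqrt{d} + \sqrt{2 \log(e/\alpha)} \Bigr\}. \]
\item[(c)] For $0 < \eps \le 1/32$, the least $N$ at which some coherent assessment has tolerance $\eps$ is within absolute constant factors of $n\{d + \log(1/\eps)\}/\eps^2$. The IM in (b), with $\alpha = \eps/2$, attains this order.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{AA:gauss}.
\end{proof}

For $d = 1$ and $N = n$, part (a) puts the price of inferring first between $0.25$ and $0.296$. If $\eps \to 0$ and $\log(1/\eps) = o(d)$, then the IM in (b) with $\alpha = \eps^2$ attains even the constant in (a). In that regime, the rule of \citet{mpw} with a flattened contour is asymptotically optimal among all assessments.

\subsection{Simple tests}

The decision problems used to prove Theorem~\ref{thm:main} are elaborate. The factor $d$, however, is already forced by tests of a ball against a half-space, with losses that are Lipschitz on the oracle's scale. For $\theta \in \RR^d$ and a unit vector $u$, consider the two losses
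\begin{align*}
\ell_{\text{reject}}(\vartheta) & = \tfrac13 \bigl(1 - \sqrt{n} \, |\vartheta - \theta|\bigr)_+, \\
\ell_{\text{accept}}(\vartheta) & = 0.001 + \tfrac23 \min\bigl\{1, (\sqrt{n} \langle u, \vartheta - \theta \rangle - 7)_+ \bigr\}.
\end{align*}
Rejecting when $\sqrt{n} \langle u, Y - \theta \rangle > 4$ shows that $V(\ell) \le 0.001 + \frac23 \Phi(-3) < 0.002$.

\begin{proposition}
\label{prop:test}
There is an absolute constant $d_0$ with the following property. If $d \ge d_0$ and $N \le dn/100$, then for every assessment there is a pair $(\theta,u)$ for which any measurable choice of recommended action has risk at least $0.07$ at $\theta$.
\end{proposition}

\begin{proof}
Rescale so that $n = 1$, and write $b_\theta$ for $\ell_{\text{reject}}$ and $\eta = 0.001$. Round $\theta$ to a point $\bar\theta$ of a grid fine enough that $\sup |b_\theta - b_{\bar\theta}| \le \eta/8$. Then $s(x,\theta) = \U_x(b_{\bar\theta} + \eta/8)$ is jointly measurable. Suppose that, for some $\theta'$,
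\begin{equation}
\label{eq:rival}
s(x,\theta') \ge s(x,\theta) \quad \text{and} \quad \langle u, \theta' - \theta \rangle \ge 9.
\end{equation}
An action with weight at least $\frac12$ on ``accept'' then has loss function at least $b_{\theta'} + \eta/2$. Its score is strictly larger than $s(x,\theta')$, which is at least $s(x,\theta) \ge \U_x b_\theta$. So the recommended action puts weight more than $\frac12$ on ``reject,'' and it loses at least $\frac16$ at $\theta$.

Draw $\Theta$ from a prior $\nm_d(0,\tau^2 I)$. Then $\Theta = m(X) + \sigma G$, where $m(X)$ is the posterior mean and $G$ is standard Gaussian and independent of $X$. Since $\sigma \to N^{-1/2}$ as $\tau \to \infty$, we can arrange that $9/\sigma \le 0.95\sqrt{d}$. With an independent standard Gaussian $G'$, put $\Theta' = m(X) + \sigma G'$ and $u = G'/|G'|$.

Given $X$, the points $\Theta$ and $\Theta'$ are exchangeable, so the first condition in \eqref{eq:rival} has probability at least $\frac12$. The second reads $|G'| - \langle u, G \rangle \ge 9/\sigma$, and it has probability at least $0.95$ for large $d$. Hence some value $(\theta,u)$ of $(\Theta,u)$ gives \eqref{eq:rival} conditional probability at least $0.45$. Since $u$ is independent of $(\Theta,X)$, the conditional law of $X$ is $\prob_\theta$. The risk at $\theta$ is therefore at least $0.45/6$.
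\end{proof}

\subsection{Density models}

Now let $\theta$ be a density on $[0,1]$, from which the analyst has $N$ and the oracle $n$ independent observations. With $h^2(\theta,\vartheta) = 1 - \int \sqrt{\theta \vartheta}$, the standard Hellinger bounds are
\[ 1 - (1 - h^2)^n \le \|\F_\theta - \F_\vartheta\| \le \sqrt{2n} \, h. \]
Any $\K_x$ can be replaced by a nearly closest $\F_{\hat\theta(x)}$ from a countable dense family, which at most doubles its error, up to an arbitrarily small amount. By Theorem~\ref{thm:main}, $\eps^\star \to 0$ along a sequence of pairs $(N,n)$ if and only if there are estimators with $n h^2(\hat\theta,\theta) \to 0$ in probability, uniformly in $\theta$.

For example, take the densities bounded below by $\frac12$ in a H\"older ball of smoothness $s$ around the uniform density. The minimax Hellinger error is of order $N^{-s/(2s+1)}$, both in mean and in probability \citep[see, e.g.,][]{birge1986,tsybakov2009}. So $\eps^\star \to 0$ if and only if $N/n^{1 + 1/(2s)} \to \infty$.

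If $\TT$ contains all densities, then $\eps^\star = 1$ for every $N$, even when $n = 1$. To see this, split $[0,1]$ into $m$ blocks of $m$ equal cells. Choose one cell per block, independently and uniformly, and let $\Theta$ be the uniform density on the chosen cells. Let $B$ be the union of the chosen cells in blocks containing no observation. Then $\F_\Theta(B) \ge 1 - N/m$, while $\E\{\K_X(B) \mid X\} \le 1/m$ for any kernel. So $\eps^\star \ge 1 - (N+1)/m$, and $m$ is arbitrary. A rule tailored to the problem, in contrast, matches this oracle using only the first observation.

\section{Conclusion}
\label{S:discuss}

Inference can be completed before the decision problem is known, at a small cost in risk, exactly when the benchmark's sampling distribution can be estimated well. This gives a precise form to the intuition of \citet{mpw}. Among coherent summaries, imprecision and validity are necessary, and possibility measures are nearly sufficient. It also shows the limit of that intuition. In high-dimensional and nonparametric models, every assessment needs far more data than a rule built for one problem.

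The results concern the worst case over bounded losses, and three questions remain open. First, Corollary~\ref{cor:precise} uses losses concentrated at a point, and posteriors can do well on smoother classes. An exact analogue of Theorem~\ref{thm:main} for losses with a given modulus of continuity would show where imprecision stops helping. Second, the converse uses the absence of isolated points, and we do not know the answer for finite $\TT$. Third, we have not treated criteria such as minimax regret, under which the score of an action depends on the other actions available.

\appendix

\section{Further technical details}

\subsection{Measurability}
\label{AA:meas}

Given $v$, choose a countable set of points $\theta$ for which the pairs $(\theta, v(\theta))$ are dense in the graph of $v$. The function $\|\K_x - \F_\theta\|$ is Borel in $x$ and continuous in $\theta$. The supremum in \eqref{eq:optimal} may therefore be restricted to the countable set, and it is Borel in $x$. The same argument applies to \eqref{eq:choquet} when the contour is Borel in $x$ and lower semicontinuous in $\theta$, as all the contours we construct are. Both functionals are 1-Lipschitz in $v$ for the supremum norm. This gives A3, and a measurable minimizer over the simplex of actions exists by the measurable maximum theorem \citep[Theorem~18.19]{ab2006}.

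\subsection{A lemma on monotone functions}
\label{AA:lemma}

The lemma says that, for any monotone score of many independent coordinates, a small increase in all of them usually outweighs a large change in a few random ones. Its proof adapts two ideas from the analysis of Boolean functions, namely small-set expansion and the small average influence of monotone functions \citep[see][]{odonnell2014}. We use the Brunn--Minkowski inequality in the following form \citep{gardner2002}: if $G$, $\Omega$ and $C$ are Borel sets with $C \supseteq (1-s)G + s\Omega$, where $0 < s < 1$, then $\mathrm{vol}(C) \ge \mathrm{vol}(G)^{1-s} \, \mathrm{vol}(\Omega)^s$.

Fix functions $z_1,\ldots,z_m:[0,1]^k \to [-1,1]$ that are 2-Lipschitz for the maximum norm, and numbers $h_1,\ldots,h_m \in [0,1]$. Suppose that all the sets
\[ E_j^- = \{z_j \le 0\} \quad \text{and} \quad E_j^+ = \{z_j \ge h_j\} \]
have volume at least $\beta > 0$. For $j \le m$ and $i \le L$, let $\omega_{ji}$ be uniform on $[0,1]^k$ and let $I_j$ be uniform on $\{1,\ldots,L\}$, all independent. Define $Z = Z(\omega) \in \RR^{1 + mL}$ by $Z_0 = 0$ and $Z_{ji} = z_j(\omega_{ji})$. Call the coordinates $(j,I_j)$ \emph{marked}. Form $Z^\lo$ and $Z^\hi$ from $Z$ by resetting each marked coordinate to 0 and to $h_j$, respectively. Adding a scalar to a vector means adding it to every coordinate.

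\begin{lemma}
\label{lem:monotone}
Let $u:[-1,\infty)^{1+mL} \to \RR$ be Borel and coordinatewise non-decreasing, with $u(w) < u(w + c)$ for all $w$ and all $c > 0$. Then, for $\Delta, \gamma \in (0,1)$,
\[ \prob\{ u(Z^\hi) \ge u(Z^\lo + \Delta) \} \le (1 + \gamma^{-1}) (2\gamma)^{1/(1 - \Delta/5)} + \frac{2m}{\gamma \sqrt{\beta L}}. \]
In particular, for fixed $\Delta$, the probability tends to 0 as $L \to \infty$, uniformly in $u$.
\end{lemma}

\begin{proof}
We replace scores by ranks. Let $T(\omega) = u(Z(\omega) + \Delta/2)$, and put $H(t) = \prob(T \le t)$ and $H^-(t) = \prob(T < t)$. Define the $[0,1]$-valued functions
\[ A(\omega) = H\{u(Z(\omega))\} \quad \text{and} \quad B(\omega) = H^-\{u(Z(\omega) + \Delta)\}. \]

\emph{Step 1: a uniform increase moves the rank.} Let $\Omega = [0,1]^{kmL}$ and $s = \Delta/5$. The event $\{B - A \le \gamma\}$ is covered by the sets
\[ G_l = \{\omega: A(\omega) \ge l\gamma, \; B(\omega) \le (l+2)\gamma\}, \quad l = 0,\ldots,\lfloor 1/\gamma \rfloor. \]
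Take $\omega \in G_l$ and $\omega' \in (1-s)\omega + s\Omega$. Each coordinate of $Z(\omega')$ is within $2s < \Delta/2$ of the same coordinate of $Z(\omega)$. Therefore
\[ u(Z(\omega)) < T(\omega') < u(Z(\omega) + \Delta). \]
It follows that $T(\omega')$ lies in the interval
\[ J = \{t: H^-(t) \ge l\gamma, \; H(t) \le (l+2)\gamma\}. \]
Every compact subinterval $[t_1,t_2]$ of $J$ has probability $H(t_2) - H^-(t_1) \le 2\gamma$, so $\prob(T \in J) \le 2\gamma$. Since $\{T \in J\}$ contains $(1-s)G_l + s\Omega$, Brunn--Minkowski gives $\mathrm{vol}(G_l)^{1-s} \le 2\gamma$. Summing over $l$,
\[ \prob(B - A \le \gamma) \le (1 + \gamma^{-1}) (2\gamma)^{1/(1-s)}. \]

\emph{Step 2: the marked coordinates do not.} Form $\omega^+$ from $\omega$ as follows. For each $j$, keep $\omega_{jI_j}$ if it lies in $E_j^+$, and otherwise replace it by an independent uniform draw from $E_j^+$. Then $Z(\omega^+) \ge Z(\omega)$ and $Z(\omega^+) \ge Z^\hi$. The blocks $(\omega^+_{ji})_{i \le L}$ are independent over $j$, and the $j$th has density
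\[ \frac{1}{L \, \mathrm{vol}(E_j^+)} \sum_{i=1}^L 1(\omega_{ji} \in E_j^+). \]
Under the uniform law, this density has mean 1 and variance at most $1/(\beta L)$. So the laws of $\omega^+$ and $\omega$ are within $m/(2\sqrt{\beta L})$ in total variation. The variable $A(\omega^+) - A(\omega)$ is non-negative, and its mean is at most this distance. By Markov's inequality,
\[ \prob\{A(\omega^+) - A(\omega) > \gamma/2\} \le \frac{m}{\gamma \sqrt{\beta L}}. \]
Define $\omega^-$ in the same way from the sets $E_j^-$. Then $Z(\omega^-) \le Z(\omega)$ and $Z(\omega^-) \le Z^\lo$, and the same bound holds for $B(\omega) - B(\omega^-)$.

Outside the three exceptional events,
\[ H\{u(Z^\hi)\} \le A(\omega^+) \le A(\omega) + \tfrac{\gamma}{2} < B(\omega) - \tfrac{\gamma}{2} \le B(\omega^-) \le H^-\{u(Z^\lo + \Delta)\}. \]
Since $H(t) < H^-(t')$ implies $t < t'$, the stated bound follows. For the last claim, choose $\gamma$ small and then $L$ large.
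\end{proof}

\subsection{Proof of the converse in Theorem~\ref{thm:main}}
\label{AA:converse}

Suppose $\U$ has tolerance $\eps$. Fix $\theta_1,\ldots,\theta_m \in \TT$ and $\eta \in (0,\frac14)$. Steps 1--4 produce a kernel $\K$, with a jointly measurable $\nu$-density, such that
\begin{equation}
\label{eq:finite}
\E_{\theta_j} \|\K_X - \F_{\theta_j}\| \le \eps(\theta_j) + 9\eta, \quad j = 1,\ldots,m.
\end{equation}
Step 5 passes to the limit.

\medskip
\emph{Step 1: discretization.} Let $\YY_1,\ldots,\YY_k$ be a Borel partition of $\YY$ into cells of positive $\nu$-measure, and let $S$ be the simplex of probability vectors in $\RR^k$. For $r \in S$, put $\M r = \sum_c r_c \, \nu(\cdot \mid \YY_c)$. Let $p_j \in S$ be the vector of cell probabilities under $\F_{\theta_j}$. By approximating the $m$ densities with simple functions, we can choose the partition so that $\|\M p_j - \F_{\theta_j}\| \le \eta$ for all $j$.

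Put $\Delta = \eta^2/2$, and let $R$ be a finite subset of $S$ that comes within total variation distance $\Delta$ of every point of $S$. For $r \in S$ and $t \in [0,1]^k$, define
\[ z_{r,j}(t) = (1-\eta) \langle r - p_j, t \rangle \quad \text{and} \quad h_{r,j} = (1-\eta)^2 \|r - p_j\|. \]
The function $z_{r,j}$ is 2-Lipschitz, and its maximum is $(1-\eta)\|r - p_j\|$. So $\{z_{r,j} \ge h_{r,j}\}$ has positive volume. By the symmetry $t \mapsto 1 - t$, the set $\{z_{r,j} \le 0\}$ has volume at least $\frac12$. Lemma~\ref{lem:monotone} therefore applies for each $r$. Write $Z_r$, $Z_r^\lo$ and $Z_r^\hi$ for the resulting vectors, all built from the same $(\omega,I)$.

\medskip
\emph{Step 2: a random decision problem.} Let $O_j$ be an open neighborhood of $\theta_j$ on which
\[ \|\prob_\theta - \prob_{\theta_j}\| \le \eta, \quad \|\F_\theta - \F_{\theta_j}\| \le \eta, \quad \eps(\theta) \le \eps(\theta_j) + \eta. \]
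Since $\TT$ has no isolated points, for any $L$ we can choose $mL$ distinct points $\theta_{ji} \in O_j$. Choose continuous functions $\psi_{ji}:\TT \to [0,1]$ with disjoint supports, such that $\psi_{ji}(\theta_{ji}) = 1$ and $\psi_{ji}$ vanishes outside $O_j$. Put $\psi_0 = 1 - \sum_{j,i} \psi_{ji}$. A vector $w \in [-1,\infty)^{1+mL}$ determines the non-negative continuous function
\[ [w] = 1 + w_0 \psi_0 + \sum_{j,i} w_{ji} \psi_{ji}. \]
The map $w \mapsto [w]$ is affine and monotone, and $[w + c] = [w] + c$.

With $e_1,\ldots,e_k$ the vertices of $S$, let $\action$ have two kinds of elements:
\begin{itemize}
\item a \emph{plain} action for each cell $c$, with loss $[Z^\lo_{e_c} + \eta]$;
\item a \emph{discounted} action for each $r \in R$, with loss $[Z^\hi_r]$.
\end{itemize}
We say that these actions announce $e_c$ and $r$, respectively. All losses lie in $[0,2]$.

It suffices to check \eqref{eq:unit} one coordinate at a time. At an unmarked coordinate $(j,i)$, the numbers $z_{r,j}(\omega_{ji})$, $r \in S$, lie in an interval of length $1 - \eta$, and the plain actions add only $\eta$. At the marked coordinates and at coordinate 0, all entries lie in $[0,1]$. So \eqref{eq:unit} holds.

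The oracle can take the plain action for the cell containing $Y$. Let $p(\theta)$ be the vector of cell probabilities under $\F_\theta$. The risk of this rule is
\[ 1 + \eta + (1-\eta) \sum_{(j,i) \text{ unmarked}} \psi_{ji}(\theta) \, \langle p(\theta) - p_j, \omega_{ji} \rangle. \]
The inner product is at most $\eta$ on $O_j$. Hence $V(\ell) \le 1 + 2\eta$ for every $(\omega,I)$.

\medskip
\emph{Step 3: the assessment takes the discount.} Call $x$ \emph{good} if
\[ \U_x [Z_r^\hi] < \U_x [Z_r^\lo + \Delta] \quad \text{for all $r \in R$}. \]
Apply Lemma~\ref{lem:monotone} to $u(w) = \U_x[w]$ and take a union bound over $R$. The bound is uniform in $u$, so we can fix $L$ such that every $x$ is good with $(\omega,I)$-probability at least $1 - \eta/m$. By A3 and Fubini's theorem, some realization of $(\omega,I)$ satisfies
\begin{equation}
\label{eq:good}
\sum_{j=1}^m \prob_{\theta_j}(\text{$X$ is not good}) \le \eta.
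\end{equation}
Fix this realization, and let $\hat a$ be a measurable minimizer satisfying \eqref{eq:tolerance} in the resulting problem. Let $\lambda(x)$ be the total weight that $\hat a(x)$ gives to plain actions. Let $r(x) \in S$ be its mean announcement, averaged over both kinds of action.

Since $Z_r$ is affine in $r$, we have $\ell_{\hat a(x)} = [W + \lambda(x)\eta]$, where $W$ agrees with $Z_{r(x)}$ off the marked coordinates and
\[ W_{jI_j} = \sum_{r \in R} \hat a_r(x) \, h_{r,j} \ge 0. \]
Here $\hat a_r(x)$ is the weight on the discounted action $r$. Choose $r' \in R$ within $\Delta$ of $r(x)$. Then $W \ge Z^\lo_{r(x)} \ge Z^\lo_{r'} - \Delta$. If $x$ is good and $\lambda(x) \ge \eta$, then $\lambda(x)\eta \ge 2\Delta$, and so
\[ \U_x \ell_{\hat a(x)} \ge \U_x [Z^\lo_{r'} + \Delta] > \U_x [Z^\hi_{r'}]. \]
This contradicts the minimality of $\hat a(x)$. Hence $\lambda(x) < \eta$ for every good $x$.

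\medskip
\emph{Step 4: reading off an estimator.} Let $\theta_j^* = \theta_{jI_j}$ and $\xi_j(x) = \ell_{\hat a(x)}(\theta_j^*) - 1$, which lies in $[0,1]$. We have $h_{r,j} \ge \|r - p_j\| - 2\eta$, and the distance to $p_j$ is convex and at most 1. So, for good $x$,
\[ \xi_j(x) \ge \sum_{r \in R} \hat a_r(x) \|r - p_j\| - 2\eta \ge \|r(x) - p_j\| - \lambda(x) - 2\eta \ge \|r(x) - p_j\| - 3\eta. \]
With \eqref{eq:good}, this gives $\E_{\theta_j} \|r(X) - p_j\| \le \E_{\theta_j} \xi_j(X) + 4\eta$. On the other hand, \eqref{eq:tolerance} at $\theta_j^* \in O_j$ gives
\[ \E_{\theta_j} \xi_j(X) \le \E_{\theta_j^*} \xi_j(X) + \eta \le V(\ell) - 1 + \eps(\theta_j^*) + \eta \le \eps(\theta_j) + 4\eta. \]
Finally, $\|\M r - \F_{\theta_j}\| \le \|r - p_j\| + \eta$. So $\K_x = \M r(x)$ satisfies \eqref{eq:finite}.

\medskip
\emph{Step 5: the whole parameter space.} Let $\theta_1, \theta_2, \ldots$ be dense in $\TT$. For each $m \ge 5$, let $g_m(x,y)$ be the $\nu$-density of a kernel satisfying \eqref{eq:finite} with $\eta = 1/m$. The theorem of \citet{komlos1967} states that a bounded sequence in $L_1$ of a probability space has a subsequence whose Ces\`aro means converge almost everywhere. Apply it to $(g_m)$ in $L_1(\mu \otimes \nu)$, and call the means $\bar g_l$ and their limit $g$.

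By Fatou's lemma, $\int g(x,y) \, \nu(dy) \le 1$ for $\mu$-almost all $x$. For such $x$, let $\K_x$ have density $g(x,\cdot)$ plus the constant that makes its mass 1. For other $x$, let $\K_x = \nu$. Write $f_\theta = d\F_\theta/d\nu$, and recall that the total variation distance between densities $f$ and $f'$ is $\int (f - f')_+ \, d\nu$. Fatou's lemma, convexity and \eqref{eq:finite} give, for each $j$,
\[ \E_{\theta_j} \|\K_X - \F_{\theta_j}\| \le \liminf_{l \to \infty} \E_{\theta_j} \int \{f_{\theta_j}(y) - \bar g_l(X,y)\}_+ \, \nu(dy) \le \eps(\theta_j). \]
The left side of \eqref{eq:estimate} changes by at most $\|\prob_\theta - \prob_\vartheta\| + \|\F_\theta - \F_\vartheta\|$ between $\theta$ and $\vartheta$, so it is continuous. Since $\eps$ is also continuous, \eqref{eq:estimate} holds on all of $\TT$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}
\label{AA:gauss}

We use the formula
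\begin{equation}
\label{eq:gausstv}
\|\F_\theta - \F_\vartheta\| = 2\Phi\bigl(\tfrac12 \sqrt{n} \, |\theta - \vartheta|\bigr) - 1 \le \sqrt{n/(2\pi)} \, |\theta - \vartheta|.
\end{equation}

(a) The upper bound is the risk of $\K_x = \F_x$. For the lower bound, draw $\Theta$ from $\nm_d(0,\tau^2 I)$ and write $\Theta = m(X) + \sigma G$, as in the proof of Proposition~\ref{prop:test}. Let $B = \{y: \langle G, y - m(X) \rangle > 0\}$. Then $\F_\Theta(B) = \Phi(\sqrt{n} \sigma |G|)$. By the symmetry $G \mapsto -G$, every kernel has $\E\{\K_X(B) \mid X\} \le \frac12$. The Bayes risk is thus at least $\E \Phi(\sqrt{n} \sigma \chi_d) - \frac12$, and we let $\tau \to \infty$.

Both bounds increase in $\kappa$. Since $\E \chi_d^3/(\E \chi_d)^3$ is bounded in $d$, both equal $\kappa \E \chi_d/\sqrt{2\pi} + O\{(\kappa \E \chi_d)^3\}$, uniformly in $d$. The formula for the sample size follows.

\medskip
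(b) The new contour is at least $\pi_x$, so it is valid. It is below 1 at the true parameter with probability $\alpha$. Since $\prob(\chi_d > \sqrt{d} + t) \le e^{-t^2/2}$, the set $\{\pi_x > s\}$ lies within distance $N^{-1/2}\{\sqrt{d} + \sqrt{2\log(1/s)}\}$ of $x$. Taking $\K = \F_x$ and using \eqref{eq:gausstv}, the new contour has
\[ \rho_x \le \frac{\kappa}{\sqrt{2\pi}} \cdot \frac1\alpha \int_0^\alpha \bigl\{\sqrt{d} + \sqrt{2\log(1/s)}\bigr\} \, ds \le \frac{\kappa}{\sqrt{2\pi}} \bigl\{\sqrt{d} + \sqrt{2\log(e/\alpha)}\bigr\}, \]
by Jensen's inequality. Now apply \eqref{eq:radius} and \eqref{eq:trivial}.

\medskip
(c) The upper bound follows from (b). For the lower bound, suppose a coherent assessment has tolerance $\eps \le 1/32$. Since $\prob(\chi_d \ge \sqrt{d}/2) \ge \frac12$, part (a) gives $\Phi(\kappa\sqrt{d}/2) - \frac12 \le 2\eps$. So $N$ is at least a constant multiple of $nd/\eps^2$. It remains to obtain the logarithmic term.

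Choose $\theta_0$ and $\theta_1$ with $\|\F_{\theta_0} - \F_{\theta_1}\| = 16\eps$. Since $16\eps \le \frac12$, the equality in \eqref{eq:gausstv} gives $\sqrt{n} \, |\theta_1 - \theta_0| \le 44\eps$. Let $B$ satisfy $\F_{\theta_1}(B) - \F_{\theta_0}(B) = 16\eps$, and consider the three losses
\[ \ell_y = 1 + \{y - \F_{\theta_0}(B)\} 1_{\{\theta_0\}} + \{\F_{\theta_1}(B) - y\} 1_{\{\theta_1\}} \quad (y = 0,1), \qquad \ell_2 \equiv 1 + 3\eps. \]
They satisfy \eqref{eq:unit}, and the rule $y = 1_B(Y)$ shows that $V(\ell) \le 1$.

Let $D$ be the event that $\pi_X(\theta_0) > \frac12$ and $\pi_X(\theta_1) > \frac12$, where $\pi$ now denotes the contour of the given assessment. A mixture of $\ell_0$ and $\ell_1$ has the form $v = 1 + w_0 1_{\{\theta_0\}} + w_1 1_{\{\theta_1\}}$, with $w_0 + w_1 = 16\eps$. Say $w_0 \ge w_1$, the other case being symmetric, and put $b = \min(w_1,0) \ge -1$. Then $v \ge 1 + b + (w_0 - b) 1_{\{\theta_0\}}$. On $D$, \eqref{eq:affine} gives
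\[ \U_X v \ge 1 + (w_0 + b)/2 \ge 1 + 4\eps. \]
By \eqref{eq:affine} again, $\ell_2$ is the only minimizer on $D$.

At any $\theta \notin \{\theta_0,\theta_1\}$, every action loses at least 1. So \eqref{eq:tolerance} gives $3\eps \, \prob_\theta(D) \le \eps$, and letting $\theta \to \theta_0$ yields $\prob_{\theta_0}(D) \le \frac13$. Combining this with \eqref{eq:necessary} at $\alpha = \frac12$,
\[ \prob_{\theta_0}\{\pi_X(\theta_1) > \tfrac12\} \le \tfrac13 + \eps \le \tfrac12 \quad \text{and} \quad \prob_{\theta_1}\{\pi_X(\theta_1) > \tfrac12\} \ge 1 - \eps. \]
By the Neyman--Pearson lemma, $\sqrt{N} \, |\theta_1 - \theta_0| \ge \Phi^{-1}(1-\eps)$. Therefore
\[ N \ge n \, \{\Phi^{-1}(1-\eps)\}^2/(44\eps)^2, \]
which is at least a constant multiple of $n \log(1/\eps)/\eps^2$. \qed

\end{document}
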